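# Metrical Task Systems on Shallow Trees: $\ln n+O(\log\log n)$ Beyond the Uniform Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized algorithms for Metrical Task Systems (MTS) against an oblivious adversary. Abernethy, Bartlett, Buchbinder and Stanton obtained the competitive ratio $\ln n+O(\log\log n)$ on the uniform metric. We prove the same bound on every tree of bounded depth, with arbitrary edge lengths. For each fixed depth $D$, the worst-case ratio is $\ln n+(D+o(1))\ln\ln n$. For all $D\le\log_2 n$ it is $\ln n+\Theta(D\log(2+\frac{\log n}{D}))$. We also improve the best published bound for trees of depth $D$ from $O(D\log n)$ to $O(D+\log n)$.

## 1 Introduction

Suppose a long computation can run on any of $n$ machines, which are grouped into racks, buildings and regions. The loads change constantly. You may move the job at any time, but you pay for every network link it crosses. Is this much harder than managing machines that are all equally far apart?

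This is an instance of the *metrical task system* problem of Borodin, Linial and Saks [2]. An algorithm occupies one of $n$ states of a metric space. In each round it sees a cost vector, moves, and pays the distance travelled plus the cost of its new state. Its *competitive ratio* compares its total cost with that of the best sequence of states in hindsight.

Equidistant machines form the uniform metric, which is a star with equal edges. A hierarchy of machines forms a weighted tree of small depth. We show that each level of the hierarchy costs only an *additive* term of about $\ln\ln n$.

**Prior Work**

On the uniform metric the ratio is at least the harmonic number $H_n$ and at most $2H_n$ [2]. Irani and Seiden [3] obtained $H_n+O(\sqrt{\log n})$. Abernethy, Bartlett, Buchbinder and Stanton [1] used entropic regularization to reach $\ln n+2\ln\ln n+O(1)$, and asked how to handle other metrics. A primal-dual treatment of the uniform metric appears in [4].

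On weighted stars the ratio is $O(\log n)$ [5, 6]; see [11] for a recent minimax proof. Bubeck, Cohen, Lee and Lee [6] proved $O(D\log n)$ for trees of depth $D$. They also proved $O(\log n)$ for hierarchically separated trees, whose edge lengths must decrease geometrically. That result improves on [7, 8] and is refined in [9]. Some restriction on the metric is needed, since Bubeck, Coester and Rabani [10] constructed metrics with ratio $\Omega(\log^2 n)$.

We draw on several earlier ideas. Coppersmith, Doyle, Raghavan and Snir [12] used random walks on electrical networks to design online algorithms. There the algorithm walks, whereas here the costs do. Deriving a strategy from a random continuation of the input is familiar in online learning [13, 14]. Our lower bound iterates the two-point formula of [15, 16, 7], with rapidly growing distances as in [17].

**Our Contributions**

Let $C(n,D)$ be the supremum of the randomized competitive ratio over tree metrics with at most $n$ states and depth at most $D$. Section 2 sets up a tool: it expresses the ratio of a tree through the offline cost of avoiding a random walk. Section 3 estimates this cost and proves our three results:

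$$C(n,D)\le \ln n+2D\ln\Big(2+\frac{\ln n}{D}\Big)+8D,$$

$$C(n,D)\le \ln n+D\ln\ln n+(D-1)\ln\ln\ln n+O(D)\qquad(n\ge16),$$

$$C(n,D)\ge \ln n+D\ln\max\Big\{\frac e2,\ \frac{\ln n}{D}-2\Big\}\qquad(D\le\log_2 n).$$

The ratio of [1] follows by taking $D=1$ and equal edge lengths. The lower bound shows that the $\log\log n$ term is necessary already on weighted stars, and that $C(n,D)=(1+o(1))\ln n$ exactly when $D=o(\log n)$. We make no claim about running time.

### 1.1 Preliminaries

Given cost vectors $\mathbf c^1,\mathbf c^2,\dots$ with nonnegative entries, an online algorithm chooses a distribution $\mathbf p^t$ after seeing $\mathbf c^t$. It pays $\mathbf p^t\cdot\mathbf c^t+\mathrm{dist}_\delta(\mathbf p^{t-1},\mathbf p^t)$, where $\mathrm{dist}_\delta$ is the Earth Mover Distance of the metric $\delta$. It is $C$-competitive if it always pays at most $C\cdot\mathrm{OPT}$ plus a constant independent of the input. The competitive ratio of the metric is the infimum of the achievable $C$.

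**Trees.** Let $T$ be a finite tree with root $o$, positive edge lengths and path metric $\delta$. Its *depth* is the largest number of edges between $o$ and a vertex. The states may be any set of at most $n$ vertices. After deleting subtrees that contain no state, $T$ has at most $n$ leaves (childless vertices).

Our upper bounds depend only on the depth and the number of leaves, and *we may assume that every vertex is a state*. Indeed, let $\pi(v)$ be a state nearest to $v$, and give $v$ the cost $c_{\pi(v)}+2\delta(v,\pi(v))$. Adding these vertices does not increase OPT. By the triangle inequality, an algorithm on all vertices pays no more when each $v$ is replaced by $\pi(v)$.

We write $N$ for the number of vertices, $\Delta$ for the diameter, and $T_v$ for the subtree rooted at $v$. For $u\ne o$, let $\ell_u$ be *twice* the length of the edge from $u$ to its parent.

**The work function.** For $\mathbf W\in\mathbb R^N$ put $W_{\min}=\min_iW_i$ and $\overline W_i=\min_j(W_j+\delta(i,j))$. The work vector starts as the vector of distances from the initial state and evolves by $\mathbf W^t=\overline{\mathbf W^{t-1}+\mathbf c^t}$. It is 1-Lipschitz with respect to $\delta$, and $W^t_{\min}$ is the offline optimum. For 1-Lipschitz $\mathbf W$ and $s\ge0$,

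$$\overline{\mathbf W+s\mathbf e_i}=\mathbf W+\min(s,s^*)\,\mathbf e_i,\qquad s^*=\min_{j\ne i}(W_j+\delta(i,j))-W_i. \tag{1}$$

**Maximal inequalities.** Let $f(x)\ge0$, $x\in\mathbb R$, be a stationary, jointly measurable process, and put $f^*=\sup_{t>0}\frac1t\int_0^tf$. The maximal and dominated ergodic theorems [19] state that

$$\Pr[f^*\ge a]\le \frac{\mathbb E f(0)}{a}\quad(a>0),\qquad \mathbb E[(f^*)^2]\le4\,\mathbb E[f(0)^2]. \tag{2}$$

The same holds for averages over $(-t,0)$. Throughout, $\xi,\xi'$ and their indexed versions are independent exponential variables of mean 1.

## 2 A Work-Based Framework for Trees

### 2.1 Avoiding a Random Walk

Let $X_t$ be the continuous-time walk on $T$ with the symmetric generator

$$(Lf)_i=\sum_{j\sim i}\frac{f_j-f_i}{2\delta(i,j)}.$$

Put $\mu_j=1-\deg(j)/2$. If $j\neq k$, exactly one neighbour of $j$ lies in the direction of $k$. This gives the classical identities (see [18])

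$$\big(L\,\delta(\cdot,k)\big)_j=\mathbf 1[j=k]-\mu_j,\qquad \sum_j\mu_j=1. \tag{3}$$

A *schedule* makes finitely many instantaneous moves along edges, with full knowledge of the walk. Its cost is the distance it travels plus the time it spends at the same vertex as the walk. Let $\mathrm{OPT}(t)$ be the least cost of a schedule on $[0,t]$ with free endpoints.

For a vertex $v$, consider the walk on $T_v$ and a clock that runs only while the walk is at $v$. We call this clock *local time*. In local time, the excursions from $v$ form a homogeneous Poisson process, which we extend to all of $\mathbb R$. Define $K_v(s,t)$ as the least cost of a schedule in $T_v$ that starts and ends at $v$ and serves the part of the walk with local time in the open interval $(s,t)$. Put $K_v(s,s)=0$. Shrinking the interval cannot increase $K_v$. Also $K_v(s,t)\le t-s$, with equality if $v$ is a leaf.

Schedules can be concatenated, and they can be split at an extra cost of $2\Delta$. So for fixed $0<s<t$, almost surely

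$$K_o(0,t)\le K_o(0,s)+K_o(s,t)\le K_o(0,t)+2\Delta .$$

By Kingman's subadditive ergodic theorem [19] and Fekete's lemma, there is a constant $\kappa=\kappa(T)$ with

$$K_o(0,s)/s\to\kappa\ \text{ a.s.},\qquad \kappa s\le \mathbb E K_o(0,s)\le\kappa s+2\Delta. \tag{4}$$

The walk spends a fraction $1/N$ of its time at $o$, and $\mathrm{OPT}(t)\le t$. Hence $\mathrm{OPT}(t)/t\to\kappa/N$ almost surely and in mean, from every starting vertex. The estimate of $\kappa$ in Theorem 1, which does not use Section 2.2, shows that $\kappa>0$.

### 2.2 The Algorithm and Its Potential

We show that the competitive ratio of $T$ is $1/\kappa$. This is trivial for $N=1$, so let $N\ge2$. A function has *increasing differences* if its increments in one coordinate are nondecreasing in every other coordinate.

**Lemma 1.** *There are functions $F_i:\mathbb R^N\to\mathbb R$, one for each vertex, with the following properties.*

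*(a) Each $F_i$ is nondecreasing, concave and Lipschitz, and has increasing differences. Moreover $F_i(\mathbf W)=F_i(\overline{\mathbf W})$, and $F_i(\mathbf W)-W_{\min}$ is bounded.*

*(b) For every 1-Lipschitz $\mathbf W$ and every $s\ge0$,*
$$F_i(\mathbf W+s\mathbf e_i)-F_i(\mathbf W)=\int_0^s\Big(\frac\kappa N-(LF)_i(\mathbf W+u\mathbf e_i)\Big)du,$$
*where $L$ acts on the index of $F$.*

*Proof.* Start the walk at $i$ and stop it at an independent exponential time of rate $\eta$. Let $U_j$ be the least cost of serving it by a schedule that starts at $j$, and put

$$F^\eta_i(\mathbf W)=\mathbb E\min_j(W_j+U_j).$$

The minimum is nondecreasing, concave and 1-Lipschitz in the maximum norm. It has increasing differences because $\min(a+s,m)-\min(a,m)$ is nondecreasing in $m$. Since $\mathbf U$ is 1-Lipschitz with respect to $\delta$, the minimum is unchanged when $\mathbf W$ is replaced by $\overline{\mathbf W}$. Furthermore,

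$$0\le F_i^\eta(\mathbf W)-W_{\min}-F_i^\eta(\mathbf 0)\le\Delta,\qquad \lim_{\eta\to0}\eta F^\eta_i(\mathbf 0)=\kappa/N. \tag{5}$$

Let $\mathbf W$ be 1-Lipschitz, and suppose the walk first jumps or stops at time $u$. A schedule may as well spend all of $(0,u)$ at one vertex. Since $\mathbf W$ is 1-Lipschitz, it may as well start there. Writing $d_i=-L_{ii}$, we obtain

$$F_i^\eta(\mathbf W)=\int_0^\infty e^{-(d_i+\eta)u}\Big(\sum_{j\ne i}L_{ij}F_j^\eta(\mathbf W+u\mathbf e_i)+\eta\,(\mathbf W+u\mathbf e_i)_{\min}\Big)du .$$

This identity also holds at $\mathbf V=\mathbf W+s\mathbf e_i$ for every $s\ge0$. Indeed, by (1), $\mathbf V$ is 1-Lipschitz for $s\le s^*$, and both sides are constant for $s\ge s^*$. Differentiating in $s$ gives

$$\frac{d}{ds}F_i^\eta(\mathbf V)=-(LF^\eta)_i(\mathbf V)+\eta\big(F_i^\eta(\mathbf V)-V_{\min}\big). \tag{6}$$

The left side lies in $[0,1]$. By (5), the last term tends uniformly to $\kappa/N$ as $\eta\to0$. So $LF^\eta(\mathbf 0)$ stays bounded. The kernel of $L$ consists of the constant vectors, so the differences $F_i^\eta(\mathbf 0)-F_o^\eta(\mathbf 0)$ stay bounded as well.

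By the Arzelà–Ascoli theorem, the functions $F_i^\eta-F_o^\eta(\mathbf 0)$ converge locally uniformly along some sequence $\eta\to0$. The limits inherit (a), and integrating (6) gives (b). ∎

**Algorithm 1**

1. Input: the current work vector $\mathbf W$.
2. Set $p_i(\mathbf W)=\dfrac1N-\dfrac{(LF)_i(\mathbf W)}{\kappa}$.

**Lemma 2.** *There is a $1/\kappa$-competitive algorithm on $T$.*

*Proof.* The $p_i$ sum to 1 because $L$ is symmetric. By Lemma 1(b), $\kappa p_i$ is the right derivative of $F_i$ in coordinate $i$, so $p_i\ge0$.

First consider an elementary cost vector $s\mathbf e_k$. Let $\mathbf W'$ be the new work vector, and put $g_j=F_j(\mathbf W')-F_j(\mathbf W)$. By concavity, the service cost is

$$s\,p_k(\mathbf W+s\mathbf e_k)\le\int_0^sp_k(\mathbf W+u\mathbf e_k)\,du=g_k/\kappa .$$

By (1), only coordinate $k$ of the work vector grows. Increasing differences therefore give $p_i(\mathbf W')\ge p_i(\mathbf W)$ for $i\ne k$. So mass only leaves $k$, and by (3) the movement cost is at most

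$$-\frac1\kappa\sum_i(Lg)_i\,\delta(i,k)=\frac1\kappa\Big(\sum_j\mu_jg_j-g_k\Big).$$

The total is at most the increase of the potential $\Phi=\frac1\kappa\sum_j\mu_jF_j$. Since $\sum_j\mu_j=1$, the difference $\Phi(\mathbf W)-W_{\min}/\kappa$ is bounded. This proves the claim for elementary cost vectors.

General vectors are handled by the standard splitting argument (cf. [3]). Replace $\mathbf c^t$ by $m$ passes through the vectors $(c^t_j/m)\mathbf e_j$. This does not increase OPT. Simulate Algorithm 1 on these passes and, among the distributions it produces, play one that minimizes $\mathbf p\cdot\mathbf c^t$. By the triangle inequality, our total movement is at most that of the simulation. Since $\mathbf p(\cdot)$ is Lipschitz, our service cost exceeds the simulated one by at most $O(\|\mathbf c^t\|_1^2/m)$. Choose $m$ so that this excess is below $2^{-t}$. ∎

**Lemma 3.** *If every vertex of $T$ is a state, the competitive ratio is at least $1/\kappa$.*

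*Proof.* The numbers $1/N-\mu_j$ sum to zero, so some $f$ satisfies $(Lf)_j=1/N-\mu_j$ for all $j$. Put $\Psi(x,\mathbf p)=f_x-\sum_ip_i\delta(x,i)$. This function is 1-Lipschitz in $\mathbf p$ for $\mathrm{dist}_\delta$. By (3), $(L\Psi(\cdot,\mathbf p))_x=1/N-p_x$.

Present the cost vectors $\mathbf c^k=\varepsilon\mathbf e_{X_{k\varepsilon}}$ for $k=1,\dots,m$. Given the past, the expectation of $\Psi(X_{(k+1)\varepsilon},\mathbf p^k)-\Psi(X_{k\varepsilon},\mathbf p^k)$ is $\varepsilon/N-\mathbf p^k\cdot\mathbf c^k+O(\varepsilon^2)$. The sum of these differences is at most the algorithm's movement plus a constant. So its expected cost is at least $m\varepsilon(1/N-O(\varepsilon))-O(1)$.

For the offline cost, take a schedule for the walk. In round $k$ use a vertex that it visits during $[k\varepsilon,(k+1)\varepsilon)$, choosing one different from $X_{k\varepsilon}$ if possible. Apart from the initial move, this adds at most $\varepsilon$ for each jump of the walk. The expected optimum is therefore at most $m\varepsilon(\kappa/N+O(\varepsilon)+o(1))$. Let $m\to\infty$ and then $\varepsilon\to0$. ∎

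## 3 Competitive Ratios via Maximal Inequalities

We estimate $\kappa$ by induction from the leaves. The quantity we track is the largest amount of local time that a schedule can cover per unit of cost. Our bounds on it do not depend on the edge lengths, so we need no separation between levels.

### 3.1 Passing Through an Edge

Let $u$ be a child of $v$. The walk crosses their edge at rate $1/\ell_u$ in each direction. As a function of the local time at $v$, the local time at $u$ is therefore a compound Poisson process $S_u$, with jump rate $1/\ell_u$ and exponential jumps of mean $\ell_u$. We take it right-continuous, with $S_u(0)=0$. It is independent of the excursion process of $T_u$. Define

$$\hat K_u(s,t)=\ell_u+K_u\big(S_u(s),S_u(t-)\big).$$

This quantity depends only on the excursions from $v$ at local times in $(s,t)$. Shrinking the interval cannot increase it.

Any schedule counted in $K_v(s,t)$ cuts $(s,t)$ into finitely many consecutive *pieces* $(a,b)$ of two kinds:

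- A *wait* at $v$ costs at least $b-a$.
- A *visit* to the subtree of a child $u$ costs at least $\hat K_u(a,b)$. It crosses the edge twice and serves every excursion into $T_u$ at local times in $(a,b)$.

We discard pieces of length zero. Now put

$$R_v=\sup_{s\le0\le t,\ s<t}\frac{t-s}{K_v(s,t)},\qquad R_v^+=\sup_{t>0}\frac{t}{K_v(0,t)},$$

and define $\hat R_u,\hat R_u^+$ in the same way from $\hat K_u$. Moving the origin to $x$ gives stationary processes $\hat R_u(x)$ and $\hat R^+_u(x)$. They are jointly measurable, since by monotonicity rational offsets from $x$ suffice. We have $R_v\ge R_v^+\ge1$, with equality at leaves.

**Lemma 4.** *$\hat R_u^+$ is stochastically dominated by $R_u^++\xi$, and $\hat R_u$ by $R_u+\xi+\xi'$.*

*Proof.* Condition on the excursion process of $T_u$. Let $\rho=R_u^+$, which we may assume finite, and let $\lambda>\rho$. Put

$$Y_t=t-\frac\lambda\rho S_u(t),\qquad \theta=\frac{\lambda-\rho}{\lambda\ell_u}.$$

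We have $\mathbb Ee^{-zS_u(t)}=e^{-tz/(1+\ell_uz)}$, and $z=\theta\lambda/\rho$ satisfies $z/(1+\ell_uz)=\theta$. So $e^{\theta Y_t}$ is a martingale of mean 1. By Doob's inequality, $M=\theta\sup_{t\ge0}Y_t$ is stochastically dominated by $\xi$.

If $\hat R_u^+>\lambda$, then $t>\lambda\ell_u+\lambda S_u(t-)/\rho$ for some $t$. Hence $M>\lambda-\rho$, which proves the first claim.

For the second, take $\rho=R_u$. If $\hat R_u>\lambda$, then for some $s\le0\le t$,
$$t-s>\lambda\ell_u+\frac\lambda\rho\big(S_u(t-)-S_u(s)\big).$$
Hence $M+M'>\lambda-\rho$, where $M'$ is the independent copy of $M$ obtained from negative times. ∎

### 3.2 Two Upper Bounds for Trees

**Theorem 1.** *For all $n,D\ge1$,*
$$C(n,D)\le\ln n+2D\ln\Big(2+\frac{\ln n}D\Big)+8D.$$
*In particular, $C(n,D)=O(D+\log n)$.*

*Proof.* For an internal vertex $v$, let $Z(x)=\max\{1,\max_u\hat R_u(x)\}$, where $u$ ranges over the children of $v$. A piece $(a,b)$ costs at least $(b-a)/Z(x)$ for each $x\in(a,b)$. So $K_v(s,t)\ge\int_s^tdx/Z(x)$. The harmonic mean is at most the arithmetic mean, and therefore

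$$\frac{t-s}{K_v(s,t)}\le\frac1{t-s}\int_s^tZ(x)\,dx .$$

Let $m=2+(\ln n)/D$, $\alpha=1-1/m$ and $f=e^{\alpha Z/2}$. By Jensen's inequality, $e^{\alpha R_v/2}$ is at most the larger of the forward and backward maximal functions of $f$. Apply (2), and then Lemma 4 together with $R_u\ge1$ and $\mathbb Ee^{\alpha\xi}=m$:

$$\mathbb Ee^{\alpha R_v}\le8\,\mathbb Ee^{\alpha Z(0)}\le8m^2\sum_u\mathbb Ee^{\alpha R_u}.$$

By induction, $\mathbb Ee^{\alpha R_o}\le e^\alpha n(8m^2)^D$. By (4), $R_o\ge1/\kappa$ almost surely. Thus $\kappa>0$ and

$$\frac1\kappa\le1+\Big(1+\frac1{m-1}\Big)\big(\ln n+D\ln(8m^2)\big).$$

Now $(\ln n)/(m-1)\le D$, and $\ln(8m^2)/(m-1)\le\ln32$ for $m\ge2$. The right side is therefore at most $\ln n+2D\ln m+8D$. Lemma 2 finishes the proof. ∎

This argument pays about $2\ln\ln n$ per level, one term for each end of an interval. To get the right coefficient we fix the left end and work with $R^+_v$. The next lemma shows that an unusually cheap schedule almost always owes its savings to a single visit.

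For an internal vertex $v$, write
$$q_v(\rho)=\Pr\big[\max_u\hat R_u^+>\rho\big],$$
where the maximum is over the children of $v$.

**Lemma 5.** *(a) For $\rho\ge1$, we have $1-\rho\kappa\le q_o(\rho)$.*

*(b) For $\lambda/2\le\rho<\lambda-1$,*
$$\Pr[R_v^+>\lambda]\le\frac{\lambda\,q_v(\lambda-2)}{\lambda-1-\rho}+\big(\lambda\,q_v(\rho)\big)^2 .$$

*Proof.* For $\sigma>0$, let $J_\sigma=\{x:\max_u\hat R_u^+(x)>\sigma\}$. This stationary set contains each point with probability $q_v(\sigma)$. We have

$$g=b-a-\sigma\hat K_u(a,b)>0\quad\Longrightarrow\quad(a,a+g)\subseteq J_\sigma, \tag{7}$$

because each $x\in(a,a+g)$ satisfies $b-x>\sigma\hat K_u(a,b)\ge\sigma\hat K_u(x,b)$.

Let $G(s,t)$ be the supremum of $\sum_k\big(b_k-a_k-\rho\hat K_{u_k}(a_k,b_k)\big)$ over finite, possibly empty, families of disjoint intervals $(a_k,b_k)\subseteq(s,t)$ and children $u_k$. By (7),

$$G(s,t)\le|J_\rho\cap(s,t)|. \tag{8}$$

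In both parts $\rho\ge1$, so the length of a wait is at most $\rho$ times its cost. Hence $t-\rho K_v(0,t)\le G(0,t)$. Taking expectations at $v=o$, dividing by $t$ and letting $t\to\infty$ proves (a).

For (b), note that $\lambda>2$. The process $G(0,t)$ is adapted to the excursions and vanishes for $t\le\min_u\ell_u$. It is nondecreasing, and it is 1-Lipschitz because truncating intervals does not increase their costs. So

$$\tau=\inf\{t>0:G(0,t)\ge t/\lambda\}$$

is a positive stopping time, and $G(0,t)\le t/\lambda$ for $t\le\tau$. By (8) and (2), $\Pr[\tau<\infty]\le\lambda q_v(\rho)$.

Let $\mathcal B$ be the event that $\tau<\infty$ and $G(\tau,t)\ge(t-\tau)/\lambda$ for some $t>\tau$. The quantity $G(\tau,t)$ depends only on excursions strictly after $\tau$. The strong Markov property gives $\Pr[\mathcal B]\le(\lambda q_v(\rho))^2$.

Suppose now that $R_v^+>\lambda$ and $\mathcal B$ fails. Choose $t$ and a schedule for $(0,t)$ of cost less than $t/\lambda$. If it has a visit $(a,b)$ with $a<\tau<b$, set that visit aside and put $d=b-a$ and $y=\hat K_u(a,b)$. Otherwise put $d=y=0$.

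Let $h=t-d$ and $y'$ be the total length and cost of the remaining pieces. Each remaining visit lies in $(0,\min(\tau,t))$ or in $(\tau,t)$. Hence $h-\rho y'\le t/\lambda$. Combining this with $t>\lambda(y+y')$ and $t=d+h$ yields

$$(\rho+1)\,d>\lambda\rho\,y+(\lambda-1-\rho)\,h .$$

In particular $d>0$, so a visit was set aside. Put $g=d-(\lambda-2)y$. Since $h\ge a$ and $\lambda\rho/(\rho+1)\ge\lambda-2$, we get $(\rho+1)g>(\lambda-1-\rho)a$. Thus $g>0$ and

$$\frac{g}{a+g}>\frac{\lambda-1-\rho}{\lambda}.$$

By (7), the set $J_{\lambda-2}$ occupies at least this fraction of $(0,a+g)$. By (2), the probability that it does so for some initial interval is at most $\lambda q_v(\lambda-2)/(\lambda-1-\rho)$. ∎

**Theorem 2.** *For $n\ge16$ and $D\ge1$, with an absolute implied constant,*
$$C(n,D)\le\ln n+D\ln\ln n+(D-1)\ln\ln\ln n+O(D).$$

*Proof.* If $n$ is bounded or $D\ge\sqrt{\ln n}$, this follows from Theorem 1. So let $n$ be large and $D<\sqrt{\ln n}$, and assume the root is not a leaf. Put

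$$\Lambda=2\ln n,\qquad A_v=\mathbb E\,e^{\min(R_v^+,\Lambda)},\qquad r_v=\ln\Big(\Lambda\sum_uA_u\Big),$$

where $r_v$ is defined for internal $v$ and the sum is over its children. Leaves have $A_v=e$, and $r_v\ge1$.

For $\lambda\le\Lambda$, Lemma 4 gives $\Pr[\hat R_u^+>\lambda]\le\mathbb E\min(1,e^{R_u^+-\lambda})\le A_ue^{-\lambda}$. Therefore

$$q_v(\lambda)\le e^{r_v-\lambda}/\Lambda\qquad(\lambda\le\Lambda). \tag{9}$$

Let $\lambda=r_v+y\le\Lambda$ with $y\ge8$, and take $\rho=r_v+3y/4$. Then $\rho\ge\lambda/2$ and $\lambda-1-\rho\ge y/8$. Lemma 5(b) and (9) give

$$\Pr[R_v^+>r_v+y]\le\frac{8e^2}{y}\,e^{-y}+e^{-3y/2}.$$

Integrating this tail against $e^\lambda$ over $r_v+8\le\lambda\le\Lambda$, we find

$$A_v\le e^{r_v}\big(e^8+8e^2\ln\Lambda+1\big)\le c_0\,\Lambda\ln\Lambda\sum_uA_u$$

for an absolute constant $c_0\ge1$. Induction up to the children of the root gives $e^{r_o}\le e\,n\,\Lambda\,(c_0\Lambda\ln\Lambda)^{D-1}$. That is,

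$$r_o\le\ln n+D\ln\ln n+(D-1)\ln\ln\ln n+O(D).$$

In particular $r_o\le\Lambda$ for large $n$, so $q_o(r_o)\le1/\Lambda$ by (9). Lemma 5(a) gives $1/\kappa\le r_o/(1-1/\Lambda)\le r_o+2$, and Lemma 2 applies. ∎

### 3.3 A Matching Lower Bound

We build hard trees by joining smaller ones with long edges. Put $\varphi(x)=x/(1-e^{-x})$, with $\varphi(0)=1$. The expression $b+\varphi(a-b)$ below is the two-point formula of [15, 16, 7]. We include a short derivation in our setting.

**Lemma 6.** *Let $\kappa(T_1)\le1/a$ and $\kappa(T_2)\le1/b$, where $a\ge b>0$. Form $T$ by making the root of $T_2$ a child of the root of $T_1$, through an edge of length $\ell/2$. Then*
$$\limsup_{\ell\to\infty}\kappa(T)\le\frac1{b+\varphi(a-b)} .$$

*Proof.* The walk alternates between sojourns in $T_1$ and $T_2$. In cycle $k$ these last for local times $\ell\xi_k$ and $\ell\xi_k'$ at the respective roots.

Consider the task system on two states at distance $1/2$ that receives $(\xi_k/a,0)$ and then $(0,\xi'_k/b)$ in cycle $k$. Let $\omega$ be its long-run expected optimal cost per cycle. Use an optimal solution of this system to choose a side of $T$ for each sojourn. If the walk is on the chosen side, serve the sojourn optimally from root to root. Otherwise wait for free.

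Let $\Delta'$ bound the diameters of $T_1$ and $T_2$. Given the $\xi$'s, (4) bounds the expected costs of served sojourns by $\ell\xi_k/a+2\Delta'$ and $\ell\xi'_k/b+2\Delta'$. After $m$ cycles the local time at the root is $(1+o(1))\ell m$ almost surely. By (4) and Fatou's lemma, $\kappa(T)\le\omega+4\Delta'/\ell$.

To compute $\omega$, follow $z=W_1-W_2+\frac12\in[0,1]$ in the two-state system. A cycle moves $z$ up to $\min(1,z+\xi/a)$, and then moves the new value $z$ down to $\max(0,z-\xi'/b)$. The increase of $W_1$ equals the upward displacement.

Let $f(x)=f(0)e^{-(a-b)x}$, normalized by $f(0)+b\int_0^1f=1$. Give $z$ an atom $f(0)$ at $0$ and density $bf$ on $(0,1)$. The upward move then passes $x$ with probability

$$f(0)e^{-ax}+\int_0^xbf(y)e^{-a(x-y)}dy=f(x).$$

So it ends with density $af$ and an atom $f(1)$ at $1$. The downward move then passes $x$ with probability

$$f(1)e^{-b(1-x)}+\int_x^1af(y)e^{-b(y-x)}dy=f(x),$$

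and so it restores the original law. The initial value of $z$ affects the optimum only by a constant. Hence $\omega=\int_0^1f=f(0)/\varphi(a-b)$, and the normalization reads $\omega\,(\varphi(a-b)+b)=1$. ∎

**Theorem 3.** *For $1\le D\le\log_2n$,*
$$C(n,D)\ge\ln n+D\ln\max\Big\{\frac e2,\ \frac{\ln n}D-2\Big\}.$$

*Proof.* Let $x_1=0$ and $x_{k+1}=\varphi(x_k)$. Take a tree $T$ and attach $k-1$ further copies of $T$ to its root, one at a time, using sufficiently long edges. This multiplies the number of vertices by $k$ and adds at most one to the depth. By Lemma 6 and the continuity of $\varphi$, it increases $1/\kappa$ by at least $x_k-\varepsilon$, for any prescribed $\varepsilon>0$.

Start from a single vertex, where $\kappa=1$, and do this $D$ times. By Lemma 3,

$$C(n,D)\ge1+\sum_{i=1}^Dx_{k_i}\qquad\text{whenever }k_1\cdots k_D\le n. \tag{10}$$

Since $\varphi(x)=x+x/(e^x-1)$, the sequence $x_k$ is increasing and $e^{\varphi(x)}\ge e^x+\varphi(x)$. Thus
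$$e^{x_{k+1}}\ge e^{x_k}+x_{k+1}.$$
From $x_2=1$ and $x_3=e/(e-1)>e/2$ we get $e^{x_k}\ge ek/2$ for $k\ge2$. In particular $x_k\ge\ln k$. The same recurrence then gives $e^{x_k}\ge\ln k!\ge k(\ln k-1)$. Hence

$$x_k\ge\ln k+\ln\max\{e/2,\ \ln k-1\}\qquad(k\ge2). \tag{11}$$

Let $k=\lfloor n^{1/D}\rfloor\ge2$. Raising the factors of $k^D$ to $k+1$ one at a time, we find $k_i\in\{k,k+1\}$ with $2n/3\le k_1\cdots k_D\le n$. Each satisfies $\ln k_i\ge(\ln n)/D-1$. Substituting (11) into (10) proves the theorem. ∎

Combining the three theorems gives the following.

**Corollary 1.** *(a) For weighted stars, $C(n,1)=\ln n+\ln\ln n\pm O(1)$.*

*(b) For every fixed $D$, $C(n,D)=\ln n+(D+o(1))\ln\ln n$.*

*(c) Uniformly for $1\le D\le\log_2n$, $C(n,D)=\ln n+\Theta\big(D\log(2+\frac{\log n}{D})\big)$.*

## 4 Conclusions and Open Problems

The guarantee $\ln n+O(\log\log n)$ of [1] holds on all trees of bounded depth, and on this class both of its terms are necessary. The leading term remains $\ln n$ up to depth $o(\log n)$, and the ratio remains logarithmic up to depth $O(\log n)$.

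Two questions remain. First, for fixed $D\ge2$ our bounds differ by $(D-1)\ln\ln\ln n+O(1)$. This term comes from integrating the factor $1/y$ in the proof of Theorem 2, and we do not know whether it is needed. Second, Algorithm 1 is defined through a limit of expectations. It would be useful to find an explicit regularizer, in the spirit of [1, 6, 9], that achieves the same bounds efficiently.
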